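# The largest Morse index allowed by a global solution of the dual Hamilton-Jacobi inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Młynarska (1997) derived the relative minimality of an arc in $\mathbb R^n$ from a $C^1$ solution of the dual Hamilton-Jacobi inequality whose Legendre transform is single-valued. Her Riccati test, which uses quadratic solutions, allows Morse index at most $n$. We consider $C^2$ integrands and global solutions, for which both requirements hold at every value of the adjoint variable. For these, the largest possible Morse index of an extremal is exactly $\max\{n,\lfloor (n+1)^2/4\rfloor-1\}$. It is attained in a smooth linear-quadratic problem. For solutions given only near the adjoint arc, this example provides a lower bound, and no upper bound is claimed.

**Keywords:** calculus of variations, dual Hamilton-Jacobi inequality, relative minimum, Morse index, conjugate points

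## 1. The dual Hamilton-Jacobi inequality and the Morse index

Fix an interval $[a,b]$ and a function $L(t,x,v)$ of class $C^2$ on $[a,b]\times\mathbb R^n\times\mathbb R^n$. The problem is to minimize
$$J(x)=\int_a^bL(t,x(t),\dot x(t))\,dt$$
over *feasible arcs*, that is, $C^1$ functions with prescribed values at $a$ and $b$. Throughout, $\bar x$ is an *extremal*: a feasible arc satisfying the Euler equation.

The *Morse index* $\operatorname{ind}\bar x$ is the largest dimension of a space of $C^1$ variations, vanishing at $a$ and $b$, on which the second variation is negative definite. If $L_{vv}>0$ along $\bar x$, it counts the points of $(a,b)$ conjugate to $a$, with multiplicities (Morse, 1934). We write scalar products by juxtaposition and put $r_\pm=\max(\pm r,0)$.

The classical verification method (see Clarke, Zeidan, 1986) uses a function of $(t,x)$. It yields a local minimum, so it applies only when the index is zero. The dual method of Nowakowski (1992) uses a function $V(t,p)$ of the adjoint variable. We work with $U=-V$.

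DEFINITION 1.1 *Let $\bar p$ be absolutely continuous and let $P$ be an open neighbourhood of its graph in $[a,b]\times\mathbb R^n$. A function $U\in C^1(P)$ is a dual verification function for $\bar x$ if $\bar x(t)=U_p(t,\bar p(t))$ and the following two conditions hold on $P$. First,*
$$U_t(t,p)\ge pv-L(t,U_p(t,p),v)\quad\text{for all }v\in\mathbb R^n,\tag{1}$$
*with equality at $(p,v)=(\bar p(t),\dot{\bar x}(t))$. Second, for some function $W$,*
$$pU_p(t,p)-U(t,p)=W(t,U_p(t,p)).\tag{2}$$
*We call $U$ global if $P=[a,b]\times\mathbb R^n$.*

Up to adding a function of $t$ to $U$, these are conditions (18) and (7) of Młynarska (1997). Her Proposition 3.1 concludes that $\bar x$ minimizes $J$ among feasible arcs $x(t)=U_p(t,p(t))$ with $p$ absolutely continuous and near $\bar p$. Its remaining hypothesis, the absolute continuity of $W$ along such arcs, follows from (2).

Since this minimum is only relative, conjugate points may occur. We ask how many.

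Theorem 3.1 of that paper assumes $L_{vv}>0$ along $\bar x$ and takes $U$ quadratic in $p$. Its Hessian $Q(t)$ is a symmetric $C^1$ solution of
$$\dot Q>AQ+QA^T+B-QCQ,\tag{3}$$
where $B=L_{vv}^{-1}$, $A=-BL_{vx}$ and $C=L_{xx}-L_{xv}BL_{vx}$. The classical completion of the square limits the reach of this test.

PROPOSITION 1.1 *If $L_{vv}>0$ along $\bar x$ and (3) has a symmetric $C^1$ solution, then $\operatorname{ind}\bar x\le n$.*

Proof. On $\ker Q(t)$ we have $\dot Q>0$, so eigenvalues cross zero only upwards and at positive speed. Hence $Q$ is singular at finitely many times $t_i$, the nullities add up to at most $n$, and $Q^{-1}=O(|t-t_i|^{-1})$.

Impose on a variation $h$ the at most $n$ linear conditions $h(t_i)\in\operatorname{Im}Q(t_i)$. Writing $h=Qp_i+O(|t-t_i|)$, we see that $hQ^{-1}h$ extends continuously to $[a,b]$ and vanishes at the ends. Between the $t_i$, the matrix $Q^{-1}$ solves the classical Riccati inequality, so the derivative of $hQ^{-1}h$ is at most the integrand of the second variation. The second variation is therefore nonnegative at $h$. ■

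For $n\ge4$, general dual verification functions reach further. Put
$$\iota_n=\max\Big\{n,\ \Big\lfloor\frac{(n+1)^2}{4}\Big\rfloor-1\Big\},$$
which gives $1,2,3,5,8,11,15,\dots$ for $n=1,2,\dots$. We prove that a global dual verification function forces $\operatorname{ind}\bar x\le\iota_n$ (Theorem 3.1), and that equality occurs for every $n$ (Theorem 3.2).

The gain comes from corners. In the example, the range of $U_p(t,\cdot)$ collapses at $n$ instants onto a hypersurface close to the boundary of an orthant, multiplied by a linear space. Each collapse imposes one scalar condition on the arc, but can neutralize about $n/2$ negative directions.

The dual conditions were carried over to other problems by Młynarska (2001) and Galewska (2003). I know of no published estimate of the index for non-quadratic verification functions. The upper bound uses Tamarkin's (2008) encoding of a function by the sheaf of its epigraph, and his Fourier transform; see also Guillermou, Schapira (2014) and D'Agnolo (2014). A related use of homology as a substitute for the index of a Hessian appears in Guerra, Tione (2025). The example draws on conjugate saddle functions (Rockafellar, 1970), and its hypersurfaces resemble the boundaries of the convex-concave sets of Khovanskii, Novikov (2003).

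## 2. Focal times

In this section $U$ is a global dual verification function and $T_t=U_p(t,\mathbb R^n)$. We need a substitute for the number of positive eigenvalues of $U_{pp}$, which need not exist.

Let $H_c^*$ denote sheaf cohomology with compact supports and coefficients in $\Bbbk=\mathbb Z/2$. We use the following standard facts about locally closed subsets of Euclidean spaces (Kashiwara, Schapira, 1990, Chapters II and III).

- For a continuous map $\pi$, the stalks of $R^q\pi_!\Bbbk$ are the groups $H^q_c$ of the fibres. Over each locally closed set $S$ there is the Leray spectral sequence $H_c^i(S;R^q\pi_!\Bbbk)\Rightarrow H_c^{i+q}(\pi^{-1}S)$.
- The Künneth formula, the exact sequence of a closed subset, and continuity under decreasing intersections of closed sets hold.
- Closed half-spaces and half-open intervals have $H^*_c=0$. A proper surjection with convex fibres induces an isomorphism.
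- For closed $X\subset\mathbb R^n$, the group $H_c^*(X)$ is countable. It vanishes above degree $n$, and also in degree $n$ unless $X=\mathbb R^n$.

We also use a vanishing principle.

**(V)** Let $D\subset Z\times[0,\infty)$ be open and contain $Z\times\{0\}$. If there is a proper map $\Psi:D\to Z$ with $\Psi(z,0)=z$, then $H^*_c(Z)=0$.

Indeed, the identity of $H_c^*(Z)$ then factors through $H_c^*(Z\times[0,\infty))=0$.

DEFINITION 2.1 *For $f\in C^1(\mathbb R^n)$, let $\pi$ project $\{(x,w,p):xp-f(p)\le w\}$ to the $(x,w)$-space. Let $f^\#:\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous. We call $f$ pure of degree $k$, with conjugate $f^\#$, if $R^k\pi_!\Bbbk$ is the constant sheaf $\Bbbk$ on the epigraph of $f^\#$, extended by zero, and $R^q\pi_!\Bbbk=0$ for $q\ne k$.*

For instance, a nondegenerate quadratic form with $k$ positive squares is pure of degree $k$, and $f^\#$ is its Legendre transform.

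LEMMA 2.1 *(i) If $f$ is pure, then $f^\#(\nabla f(p))\le p\nabla f(p)-f(p)$, and $f^\#=\infty$ outside the closure of $\nabla f(\mathbb R^n)$.*

*(ii) Let $f_1,\dots,f_m$ be pure, with degrees adding up to $k$. Let $E\subset\mathbb R^{nm}$ be a linear subspace of dimension $d$, let $x^0\in\mathbb R^{nm}$, and put $g(p)=x^0p-\sum f_i(p_i)$. Then*
$$H_c^q\Big(\Big\{x\in x^0+E:\sum f_i^\#(x_i)\le w\Big\}\Big)\cong H_c^{q+k-d}\big(\{p\in E^\perp:g(p)\le w\}\big),\tag{4}$$
*compatibly with restriction to smaller $w$.*

Proof. (i) Let $x_0=\nabla f(p_0)$ and suppose the inequality fails at $p_0$. For small $r,\eta>0$ the two discs
$$\{|x-x_0|\le r,\ w=xp_0-f(p_0)+c\},\qquad c=0,-\eta,$$
miss the epigraph, so their preimages have $H_c^*=0$. These preimages project properly, with convex fibres, onto the sets $\{e\le c\}$, where
$$e(p)=x_0(p-p_0)-r|p-p_0|-f(p)+f(p_0).$$
Hence $H^*_c(\{-\eta<e\le0\})=0$.

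But $e$ has a strict local maximum $0$ at $p_0$. For small $\eta$, the set $\{-\eta<e\le0\}$ therefore has a relatively closed piece which is a nonempty open subset of $\mathbb R^n$. Such a piece has $H_c^n\ne0$, a contradiction.

If $x$ lies outside the closure of $\nabla f(\mathbb R^n)$, then $xp-f(p)$ decreases at a fixed positive rate along some bounded smooth vector field. Apply (V) to its flow on each sublevel set.

(ii) Consider the set of $(x,p,w_1,\dots,w_m)$ with $x\in x^0+E$ and $x_ip_i-f_i(p_i)\le w_i$. We compute in two ways its direct image with compact supports under the map $w=\sum w_i$.

Forget $p$ first, using purity and the Künneth formula. Then forget the individual $w_i$, which is a proper map whose fibres are simplices. This gives the left-hand set in (4), with degrees raised by $k$.

Alternatively, forget the $w_i$ first and then $x$. The fibres in $x$ are closed half-spaces unless $p\in E^\perp$, in which case they are empty or all of $x^0+E$. This gives the right-hand set, with degrees raised by $d$. Both computations commute with restriction in $w$. ■

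Now let $\pi$ project $\{(t,x,w,p):xp-U(t,p)\le w\}$ to $[a,b]\times\mathbb R^n\times\mathbb R$, and put $\mathcal F=\bigoplus_qR^q\pi_!\Bbbk$. The $w$-direction is called vertical. A path is *good* if every germ of $\mathcal F$ at its final point extends in exactly one way to a section along the path.

In a continuous family of good paths, these extensions depend continuously on the path and on the final germ. Indeed, a section along one compact path extends to nearby paths, and uniqueness applies to each of them.

LEMMA 2.2 *Upward vertical segments are good, and extension along them is restriction of cohomology classes. A $C^1$ path $(t,x(t),w(t))$, $t_1\le t\le t_2$, is good if the function*
$$g(t,p)=x(t)p-U(t,p)-w(t)$$
*has $g_t<0$ wherever $g=0$ and $g_p=0$. In particular, by (1), the rising paths, those with $\dot w>L(t,x,\dot x)$, are good.*

Proof. It suffices to show that the preimage $Z$ of the path without its final point has $H_c^*=0$. The Leray sequence has only two columns, so $\mathcal F$ then has no compactly supported cohomology on the half-open path. The exact sequence of the final point gives the assertion.

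For a vertical segment, the fibres of $Z$ over the $p$-space are half-open intervals or empty.

In the other case $Z=\{t_1\le t<t_2,\ g\le0\}$. Taking $v=\dot x+p/|p|$ in (1) gives
$$g_t\le\text{const}-|p|\quad\text{wherever }|g_p|\le1.\tag{5}$$
Thus $\mathcal K=\{|g_p|\le1,\ g_t\ge-1\}$ is compact. Choose $c_1>0$ exceeding $g_t$ on $\mathcal K$.

At points with $g_t<-1$ or $g_p=0$ take the vector $(1,0)$. At all other points take $(0,-g_p/|g_p|)$. A partition of unity, with a finite subcover of $\mathcal K$, gives a bounded smooth field $X$ and $c_2>0$ such that
$$Xt\ge0,\qquad X(g-c_1t)\le-c_2,\qquad Xg<0\ \text{ on }\{g=0\}.$$
Its forward flow preserves $Z$ until $t$ reaches $t_2$. Trajectories in $Z$ that end in a given compact subset have bounded duration and length, and stay away from $t=t_2$. The flow is therefore proper, and (V) applies. ■

The next lemma is where (2) enters. For a $C^1$ arc $x(\cdot)$ and $\eta>0$, put
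$$I(t)=\int_a^t\big(L(\tau,x,\dot x)+\eta\big)\,d\tau,\qquad\phi(t)=W(t,x(t))-I(t).$$
The function $\phi$ is defined at those $t$ for which $x(t)\in T_t$.

LEMMA 2.3 *There is a function $W^+:[a,b)\times\mathbb R^n\to(-\infty,\infty]$ such that $\mathcal F_{(t,x,w)}\ne0$ exactly when $w\ge W^+(t,x)$. Restrictions between nonzero stalks on a vertical line with $t<b$ are bijective.*

*If $W^+(t_0,x(t_0))<\infty$, then on a right neighbourhood of $t_0$ the function $\phi$ is defined almost everywhere. It agrees there almost everywhere with a nonincreasing function whose limit at $t_0$ is $W^+(t_0,x(t_0))-I(t_0)$.*

Proof. Give the point $(t,x(t),I(t)+c)$ the coordinates $(t,c)$, ordered componentwise, and let $g=x(t)p-U-I$. By (2), $\phi(t)$ is the only critical value of $g(t,\cdot)$. All nondecreasing segments are good. Hence a germ at $\zeta$ extends uniquely over the quadrant below $\zeta$.

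*Claim.* Let $t_0<b$ and $c'<c''$. Suppose restriction from $(t_0,c'')$ to $(t_0,c')$ is not bijective. Then, on a right neighbourhood of $t_0$, $\phi$ agrees almost everywhere with a nonincreasing function $\beta$ with values in $[c',c'']$.

If the restriction has a nonzero kernel element, extend that element over a quadrant whose corner exceeds $(t_0,c'')$ in both coordinates. Let $O$ be the zero set of this section. Otherwise choose a germ at $(t_0,c')$ outside the image. Let $O$ consist of those $\zeta\ge(t_0,c')$ for which this germ extends over the quadrant below $\zeta$.

In either case, within $\{\zeta\ge(t_0,c')\}$ the set $O$ is closed downwards, contains all points near $(t_0,c')$, and contains no point $(t,c'')$. So, for $t>t_0$ near $t_0$,
$$\beta(t)=\sup\{c:(t,c)\in O\}$$
is nonincreasing, with values in $(c',c'']$.

Suppose $\beta$ is differentiable at $t_*$ but $\beta(t_*)$ is not a critical value of $g(t_*,\cdot)$. Fix $K>|\beta'(t_*)|$. By (5), the set $\{g_p=0,\ g_t\ge-K\}$ is compact. Its image under $(t,g)$ misses a disc around $(t_*,\beta(t_*))$. In that disc every segment of slope at least $-K$, traversed to the right, is good.

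A short segment of slope $-K$ centred at $(t_*,\beta(t_*))$ has its right end $\zeta_2$ in $O$ and its left end $\zeta_1$ outside $O$. Let $\zeta_3$ be their componentwise minimum. Each germ at $\zeta_2$ extends uniquely over the triangle $\zeta_1\zeta_2\zeta_3$.

In the first case, this forces our section to vanish at $\zeta_1$. In the second, it gives a germ at $\zeta_1$ whose extension agrees at $\zeta_3$, and hence below $\zeta_3$, with the section given below $\zeta_2$. Either way $\zeta_1\in O$, a contradiction. Since monotone functions are differentiable almost everywhere, the claim follows.

By the claim, the intervals $[c',c'']$ with non-bijective restriction intersect pairwise. If there are any, they have a common point $c_*$. By continuity of $H^*_c$, each class restricts to zero for sufficiently negative $c$, and the stalk at $c_*$ is the direct limit of those above it. So the stalks vanish below $c_*$ and are nonzero and isomorphic from $c_*$ on. If there are no such intervals, all stalks on the line vanish. This defines $W^+$.

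For the last assertion, apply the claim with $c''=c_*$ and $c'\uparrow c_*$. ■

PROPOSITION 2.1 *For $t\in[a,b)$, the function $U(t,\cdot)$ is pure of some degree $k^+(t)$, with conjugate $W^+(t,\cdot)$. For $t'>t$ close to $t$, the function $W^+(t',\cdot)$ is finite everywhere and $k^+(t')=k^+(t)$.*

Proof. Take a section of $\mathcal F$ on a vertical line at time $t'$. Every earlier point is joined to that line by rising paths. These paths are parametrized by the convex set of pairs $(x(\cdot),\dot w-L)$, so extension along them does not depend on the path. We obtain a unique extension over the slab $[a,t')\times\mathbb R^{n+1}$.

A germ at time $t<b$ extends a little forwards along a rising segment, and then along a vertical line by Lemma 2.3. Hence it comes from a section over a slab with $t'>t$. Let $\mathcal H_t$ be the direct limit of the spaces of such sections as $t'\downarrow t$. It maps onto every stalk at time $t$.

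The *birth time* of a nonzero section over a slab is the infimum of the times at which it is somewhere nonzero. A section which vanishes on one vertical line vanishes at all earlier times. So at each time $t$ after its birth, the section has as its support the whole epigraph $\mathcal E_t$ of $W^+(t,\cdot)$, and this function is finite.

There are only countably many birth times. Indeed, before a rational time $r$, a section is determined by its restriction to the line over $(r,0)$, and these restrictions form a countable group.

If $t$ is not a birth time, then $\mathcal E_t$ is closed and $\mathcal F$ at time $t$ is the constant sheaf $\mathcal H_t$ on $\mathcal E_t$. For $w\ge-U(t,0)$ the Leray sequence reads
$$H_c^i(\{W^+(t,\cdot)\le w\})\otimes\mathcal H_t^q\ \Rightarrow\ H_c^{i+q}(\{(x,p):xp-U(t,p)\le w\}).$$
The limit is $\Bbbk$ in degree $n$, because the fibres over $p\ne0$ are half-spaces and the fibre over $0$ is $\mathbb R^n$. The nonzero term with both indices smallest survives, and so does the one with both indices largest. They must coincide and have dimension one. Thus $\dim\mathcal H_t=1$.

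For arbitrary $t$, passage to the direct limit gives $\dim\mathcal H_t\le1$. The computation of the limit above shows that $\mathcal F$ is nonzero at time $t$. So at that time $\mathcal F$ is generated by one homogeneous section, and is the constant sheaf on its closed support. This is purity. The section is born no later than $t$, which gives the assertions about $t'$. ■

THEOREM 2.1 *Let $U$ be a global dual verification function for $\bar x$. The focal times, those $t\in(a,b)$ at which $T_t$ is not dense, form a finite sequence $t_1<\dots<t_m$. Put $\Sigma_i=\overline{T_{t_i}}$.*

*(i) There are integers $0\le k_0<\dots<k_m\le n$ such that $U(t_i,p)$ and $-U(t_i,-p)$ are pure of degrees $k_i$ and $n-k_{i-1}$, respectively. Both conjugates are finite exactly on $\Sigma_i$.*

*(ii) Every feasible arc with $x(t_i)\in\Sigma_i$ for all $i$ satisfies $J(x)\ge J(\bar x)$.*

Proof. Conditions (1) and (2) also hold for $-U(-t,-p)$, $L(-t,x,-v)$ and $-W(-t,x)$. Hence, for $t\in(a,b]$, the function $-U(t,-p)$ is pure. Denote its degree by $k^-(t)$ and its conjugate by $-W^-(t,\cdot)$. Lemma 2.3 and Proposition 2.1 have counterparts for $W^-$ and $k^-$ on left neighbourhoods.

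By Lemma 2.1(i), $W^+\le W\le W^-$ on $T_t$, and $W^\pm=\pm\infty$ outside $\overline{T_t}$. For $a<t<b$ the set $\{W^+\le W^-\}$ is closed, so it equals $\overline{T_t}$. Each of $W^\pm$ is therefore finite exactly on $\overline{T_t}$. By Proposition 2.1 and its counterpart, focal times have no accumulation point in $[a,b]$.

Apply (4) to $U(t,p)$ and $-U(t,-p)$, with $E$ the diagonal, $x^0=0$ and $w=0$. Here $g=0$ on $E^\perp$, so
$$H_c^{2n-k^+(t)-k^-(t)}(\overline{T_t})\ne0.$$
Thus $k^++k^-\ge n$, with equality exactly at non-focal times. Between focal times, $k^+=n-k^-$ is locally constant from both sides, and so is constant. Calling its successive values $k_0,\dots,k_m$ gives (i).

For an arc as in (ii), Lemma 2.3 and its counterpart apply at every time. The function $\phi$ is essentially nonincreasing on both sides of each interior time, and its jump there is $W^+-W^-\le0$. It is therefore essentially nonincreasing on $(a,b)$. Using $W^+\le W$ at $a$ and $W\le W^-$ at $b$, we get
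$$W(b,x(b))-W(a,x(a))\le J(x)+\eta(b-a).$$
The left side equals $J(\bar x)$, since equality in (1) gives $\frac d{dt}(\bar p\bar x-U(t,\bar p))=L(t,\bar x,\dot{\bar x})$. Let $\eta\to0$. ■

## 3. The main results

THEOREM 3.1 *Let $L$ be of class $C^2$. If an extremal $\bar x$ has a global dual verification function, then $\operatorname{ind}\bar x\le\iota_n$.*

Proof. Let the second variation be negative definite on a space of dimension $d>0$. Then $J(\bar x+h)<J(\bar x)$ for all small nonzero $h$ in that space. By Theorem 2.1(ii), the map $h\mapsto(h(t_1),\dots,h(t_m))$ is injective on it. Moreover, if $E$ denotes the image, the point $x^0=(\bar x(t_i))_i$ is isolated in $(x^0+E)\cap\prod\Sigma_i$.

For each $i$, let $f_i$ be whichever of $U(t_i,p)$ and $-U(t_i,-p)$ has the smaller degree. Since $\min(k_i,n-k_{i-1})\le\sum_{k_{i-1}<j\le k_i}\min(j,n+1-j)$, the total degree satisfies
$$k=\sum_{i=1}^m\min(k_i,n-k_{i-1})\le\sum_{j=1}^n\min(j,n+1-j)=\Big\lfloor\frac{(n+1)^2}4\Big\rfloor.\tag{6}$$

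For all large $w$, the isolated point $x^0$ defines nonzero classes of degree $0$ on the left of (4), compatible with restriction. Hence $k\ge d$. It remains to show that $k=d$ implies $d\le n$.

If $k=d$, the corresponding classes on the right are indicator functions of nonempty compact, relatively open sets $K_w\subset\{g\le w\}$. They satisfy $K_w=K_{w'}\cap\{g\le w\}$ for $w'>w$. Any point of $E^\perp$ is joined to $K_w$ by a segment lying in some $\{g\le w'\}$, and so belongs to $K_{w'}$. Thus $K_w=\{g\le w\}$, and $g$ is bounded below on $E^\perp$.

Now make the opposite choice of every $f_i$, and let $k'$ be the new total degree. The function $g(p)$ becomes $-g(-p)$, which is bounded above. For large $w$, the isolated point and (4) give $H_c^{k'-d}(E^\perp)\ne0$. Hence $k'=nm$, so $\max(k_i,n-k_{i-1})=n$ for each $i$. Consequently $d=k=\sum(k_i-k_{i-1})\le n$. ■

We turn to the example, whose construction is independent of Section 2. Its main ingredient is a $C^1$ function whose gradient takes values in a hypersurface with corners.

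Let $d\ge1$, $\mathbf 1=(1,\dots,1)\in\mathbb R^d$ and $Y=\mathbf 1^\perp$. Fix $N\ge1$ and $M_1\ge0$, and put $M_i=0$ for $i>1$. Define
$$\kappa_i(r)=\frac{M_ir_+}N+\frac{\sqrt{1+r^2}-1}{N^2},\qquad
\mu(\xi)=\Big(1-\frac1N\Big)\min_i\xi_i-\frac1N\log\Big(\frac1d\sum_ie^{-\xi_i}\Big).$$
For $y,z\in Y$, put $\kappa(z)=(\kappa_i(z_i))_i$ and
$$\psi(z)=2N\sum_i\int_0^{z_i}\kappa_i(r)\,dr,\qquad\omega(y,z)=Nyz+\psi(z),\qquad\rho(y,z)=\mu(y+\kappa(z)).$$

LEMMA 3.1 *There is a $C^1$ function $\Phi(\lambda,\alpha,\beta)$ on $\mathbb R\times Y\times Y$ such that, with $(y,z)=(\Phi_\alpha,\Phi_\beta)$,*
$$\Phi=\alpha y+\beta z-\omega(y,z)-\lambda\rho(y,z),\qquad\Phi_\lambda=-\rho(y,z),$$
*and $|(\alpha,\beta)-\nabla\omega(y,z)|\le\mathrm{const}\cdot|\lambda|$.*

Proof. For $d=1$ take $\Phi=0$. In general, each $\kappa_i$ is Lipschitz and strictly convex. The function $\mu$ is concave, is strictly concave on $Y$, and satisfies $\mu(\xi+c\mathbf 1)=\mu(\xi)+c$. Its supergradients have positive entries adding up to $1$.

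Consider the following system for $(y,z)$, where $\equiv$ means equality modulo $\mathbb R\mathbf 1$:
$$\begin{gathered}\alpha\equiv Nz+\lambda\nu,\qquad\beta\equiv Ny+2N\kappa(z)+\lambda(\nu_i\tau_i)_i,\\ \nu\in\partial\mu(y+\kappa(z)),\qquad\tau_i\in\partial\kappa_i(z_i).\end{gathered}\tag{7}$$
The first line determines $(y,z)$ continuously from $(\nu,\tau)$, which ranges over a simplex times a cube. Kakutani's fixed point theorem therefore gives a solution. Solutions are bounded locally uniformly in the parameters, and for $\lambda=0$ the solution is unique.

For $\lambda\ne0$, replace $y$ by the variable $\eta\in Y$ with $\eta\equiv y+\kappa(z)$, and put $\hat\alpha=(\alpha+\lambda\mathbf 1/d)/N$. The function $\mathcal L=\alpha y+\beta z-\omega-\lambda\rho$ becomes
$$\mathcal L=(\alpha-Nz)\eta-\lambda\mu(\eta)+\beta z-N\sum_ig_i(z_i),\qquad g_i(r)=(\hat\alpha_i-r)\kappa_i(r)+2\int_0^r\kappa_i.$$
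In the sense of measures, $g_i''=(\hat\alpha_i-r)\kappa_i''$.

The first equation of (7) says that $\hat\alpha-z=\lambda\nu/N$. So every solution has $z$ in the open convex set
$$\Delta=\{z\in Y:\lambda(\hat\alpha_i-z_i)>0\text{ for all }i\}.$$
On $Y\times\Delta$, the function $\lambda\mathcal L$ is strictly convex in $\eta$ and strictly concave in $z$. By (7), $(\eta,z)$ is a saddle point. The solution is thus unique. By local boundedness and the closedness of (7), it depends continuously on $(\lambda,\alpha,\beta)$ everywhere.

Let $\Phi$ be the value of $\mathcal L$ at the solution. The function $\mathcal L$ is affine in the parameters, with continuous gradient $G(\eta,z)=(-\rho,y,z)$. Take two nearby parameter values with $\lambda\ne0$, and let $(\eta,z)$ and $(\eta',z')$ be their saddle points. The saddle inequalities place the increment of $\Phi$ between the products of the parameter increment with $G(\eta',z)$ and with $G(\eta,z')$. Hence $\nabla\Phi=(-\rho,y,z)$ for $\lambda\ne0$. Both $\Phi$ and this expression are continuous across $\lambda=0$, so $\Phi$ is $C^1$. The last estimate follows from (7). ■

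THEOREM 3.2 *For every $n\ge1$ there is an integrand $L$, a quadratic form in $(x,v)$ with $C^\infty$ coefficients and $L_{vv}>0$, for which the extremal $\bar x=0$ has a global dual verification function and Morse index $\iota_n$.*

Proof. We construct a negative subspace of dimension at least $\iota_n$. Theorem 3.1 then gives equality.

*Step 1: the form of $L$.* Take $[a,b]=[0,2n+1]$ and $\bar p=0$. Call $[2j-1,2j]$ the $j$-th *block*, and call the remaining unit intervals *gaps*. We seek
$$L=\tfrac12vB(t)^{-1}v+F(t,x)+\Gamma_t(t,x)+\Gamma_x(t,x)v,$$
where $B>0$ and $F,\Gamma$ are quadratic forms in $x$. The terms with $\Gamma$ do not affect $J$ on arcs with zero ends. With $x=U_p$ and $\tilde p=p-\Gamma_x$, inequality (1) reads
$$D:=U_t+\Gamma_t+F\ge\tfrac12\tilde pB\tilde p.\tag{8}$$

On part of the interval we prescribe $W=\Gamma+S$ so that $W_x(t,\cdot)$ is a bi-Lipschitz homeomorphism, and take $U$ to be its Legendre transform. There $U$ is $C^1$, condition (2) holds, and $U_t=-W_t$. Hence $D=F-S_t$ and $\tilde p=S_x$.

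By the contraction principle, this is possible whenever $\Gamma$ *dominates* $S$, meaning that all eigenvalues of $\Gamma_{xx}$ exceed in modulus the Lipschitz constant of $S_x$. All parameters below vary smoothly in $t$ and are constant near the ends of each stage.

*Step 2: coordinates.* For block $j$ put $d=d_j=\min(j,n+1-j)$. We define linear forms $s_j,s_j'$ recursively, with $s_1=s_n=0$ and $s_{j+1}=s'_j$ for $j\le n-2$.

Given $s=s_j$, choose linear coordinates
$$x=(\xi,z,e)\in\mathbb R^d\times Y\times\mathbb R^{n+1-2d},\qquad\xi=u\mathbf 1+y,\quad y\in Y,$$
such that $s=-z_1$ if $s\ne0$. Put $s'=s+\sum\xi_i$ if $d>1$, and $s'=0$ if $d=1$. Let $(\lambda,\alpha,\beta,\gamma)$ be the coordinates of $p$ dual to $(u,y,z,e)$.

Fix a nondegenerate quadratic form $q(e)$ with $j-d$ positive squares. Then $yz+q-u^2$ has $j-1$ positive squares, and $yz+q+u^2$ has $j$.

Now let $\delta\in(0,1)$. Constants denoted by $c$ depend only on $n$ and the choices just made.

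*Step 3: one block.* Given $M'\ge0$, we find $M$ and pass from $S=Ms_-^2$ to $S=M'(s')_-^2$, keeping $D\ge0$ and with
$$\int_{\text{block}}F(t,x)\,dt\le s'(x)^2-s(x)^2-|\xi|^2+c\delta|x|^2.\tag{9}$$

Put $F_1=(s'-s)^2-|\xi|^2$ and $F_2=2s(s'-s)$. We have $F_1\ge0$ where $\min\xi_i=0$. We also have $F_2\ge0$ and $s'\ge0$ where $s,u\ge0$. By homogeneity and compactness, some $M\ge1$ satisfies
$$\begin{aligned}F_1+\delta|x|^2&\ge-M(\min\xi_i)^2,\\ F_2+\delta|x|^2&\ge M'(s')_-^2-M(s_-^2+u_-^2).\end{aligned}\tag{10}$$

Use Lemma 3.1 with $M_1=M$ if $s\ne0$, and with $M_1=0$ otherwise. Put $\epsilon=\delta/(2M)$. For large $N$,
$$|u+\rho-\min\xi_i|\le\epsilon|x|,\qquad|\psi-Ms_-^2|\le\epsilon|x|^2.\tag{11}$$
In particular, $|\rho|\le c|x|$ and $\rho\le\epsilon|x|$. The Lipschitz constant of $\nabla\psi$ is bounded independently of $N$.

Let $\Gamma^0=N(yz+q)$, and let $q^*$ be the Legendre transform of $Nq$. In the middle of the block we take $\Gamma=\Gamma^0$ and
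$$U=\Phi(\theta\lambda,\alpha,\beta)+\tfrac12\sigma_+\lambda_+^2+\tfrac12\sigma_-\lambda_-^2+q^*(\gamma).\tag{12}$$
Here $0\le\theta(t)\le1$, and $\sigma_\pm(t)$ are both positive, both negative, or both zero. Write $\sigma$ for $\sigma_+$ or $\sigma_-$ according to the sign of $\lambda$. Lemma 3.1 gives
$$u+\theta\rho=\sigma\lambda,\qquad pU_p-U=\Gamma^0+\psi+\tfrac12\sigma\lambda^2,\qquad U_t=\tfrac12\dot\sigma\lambda^2-\dot\theta\lambda\rho.$$
So (2) holds, also when $\sigma_\pm=0$, and $|\tilde p|\le\mathrm{const}\cdot(|x|+|\lambda|)$.

The block has five stages. Each change of a parameter is monotone, and $\chi(t)$ denotes an interpolation parameter increasing from $0$ to $1$. Take $N$ so large that $\Gamma^0\pm Nu^2$ dominate the functions $S$ in the first and last stages.

(a) With $\Gamma=\Gamma^0-Nu^2$, interpolate $S$ linearly from $Ms_-^2$ to $\psi-\delta u^2$. By (11), $F=\delta\dot\chi|x|^2$ gives $D\ge0$.

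Then keep $S$ fixed, put $F=0$, and remove the term $-Nu^2$ from $\Gamma$. The map $W_x$ stays bi-Lipschitz, since $W$ is the sum of $\omega(y,z)$, $Nq(e)$ and a negative multiple of $u^2$. We arrive at (12) with $\theta=0$ and $\sigma_\pm=-1/(2\delta)$.

(b) Increase $\theta$ to $1$. Here $|\lambda|\le c\delta|x|$, so $F=c\delta\dot\theta|x|^2$ gives $D\ge0$.

(c) Increase $\sigma_+=\sigma_-$ to $1/(2M)$, with $\sigma=t-t_j$ near its zero $t_j$. Put $F=\varphi(t)(F_1+2\delta|x|^2)$, where $\varphi\ge0$ is a smooth bump of integral $1$ concentrated at $t_j$. By (10) and (11),
$$F\ge-2M\varphi\,(u+\rho)^2=-2M\varphi\,(t-t_j)^2\lambda^2.$$
For a sufficiently narrow bump, $D\ge0$ throughout the stage and $D\ge\lambda^2/4$ near $t_j$.

(d) Increase $\sigma_+$ to $1/(2\delta)$, with $F=0$. Then decrease $\theta$ to $0$, so that $U_t=|\dot\theta|\lambda\rho$. If $\lambda\ge0$, then $\lambda\le c\delta|x|$. If $\lambda<0$, then $|\lambda|\le cM|x|$, and we use $\rho\le\epsilon|x|$. In both cases $\lambda\rho\ge-c\delta|x|^2$, so $F=c\delta|\dot\theta||x|^2$ gives $D\ge0$.

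(e) Now $S=\psi+Mu_-^2+\delta u_+^2$. Add $Nu^2$ to $\Gamma$ with $S$ fixed and $F=0$; as in (a), $W_x$ stays bi-Lipschitz. Finally, interpolate $S$ linearly to $M'(s')_-^2$. By (10) and (11), $F=\dot\chi(F_2+2\delta|x|^2)$ gives $D\ge0$.

Adding the five contributions gives (9).

*Step 4: the gaps and the matrix $B$.* Construct the blocks backwards. Take $M'=0$ for $j\ge n-1$, and otherwise let $M'$ be the constant $M$ of block $j+1$. The functions $S$ at the two ends of each inner gap then agree.

In each gap, keep $S$ fixed and put $F=0$. In an inner gap, join the two forms $\Gamma$ through forms dominating $S$. This is possible because they have the same signature. In the two outer gaps, keep $\Gamma$ fixed.

Add $\delta|x|^2$ to $F$ everywhere, which preserves (9). Near the times $t_j$ we have $D\ge\delta|x|^2+\lambda^2/4$. Elsewhere $D\ge\delta|x|^2$ and $|\tilde p|\le\mathrm{const}\cdot|x|$. Thus $D\ge\frac12\epsilon_0|\tilde p|^2$ everywhere, for some $\epsilon_0>0$.

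Put $s_{n+1}=0$, and let $\Pi_j$ be the orthogonal projection onto $\ker s_j$. On the blocks take $B=\epsilon_0\,\mathrm{Id}$. On the gap $[2j-2,2j-1]$ take
$$B=\epsilon_0\,\mathrm{Id}+b_j(t)\Pi_j,$$
where $b_j\ge0$ is smooth, vanishes near the ends, and equals $1/\delta$ on the middle third. In this gap $\tilde p=S_x$ is orthogonal to $\ker s_j$. So (8) holds on all of $[a,b]\times\mathbb R^n$.

Also $U(t,0)=0$ and $U_p(t,0)=0$. Hence $U$ is a global dual verification function for $\bar x=0$.

*Step 5: the index.* Given $\xi^j\in\mathbb R^{d_j}$ for $j=1,\dots,n$, put $x^0=x^{n+1}=0$. Choose $x^j\in x^{j-1}+\ker s_j$ so that its $\xi$-coordinate in block $j$ is $\xi^j$. This can be done linearly and independently of $\delta$.

Let $h=x^j$ on block $j$. On the middle third of each gap, let $h$ move from one value to the next along a segment, with a fixed smooth profile, and keep $h$ constant on the rest of the gap. The gaps contribute at most $c\delta\sum|\xi^j|^2$ to $J(h)$.

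Since $s_{j+1}(x^{j+1})=s_j'(x^j)$ for $j\le n-2$, the estimates (9) telescope:
$$J(h)\le s'_{n-1}(x^{n-1})^2-(1-c\delta)\sum_j|\xi^j|^2.$$
The first term is absent for $n\le2$, and one linear condition removes it for $n\ge3$. Choose $\delta<1/c$. Since $\sum d_j=\lfloor(n+1)^2/4\rfloor$, we obtain a negative subspace of dimension at least $\iota_n$. ■

Restricted to any neighbourhood of $p=0$, the function $V=-U$ satisfies all hypotheses of Proposition 3.1 in Młynarska (1997). The integrand satisfies the strengthened Legendre and Weierstrass conditions. Yet for $n\ge4$, Proposition 1.1 shows that (3) has no solution. The same is true after adding any total derivative to $L$, since this leaves the index unchanged.

Condition (2) cannot be dropped from Theorem 3.1. For $n=2$, take $L=\frac12(|v|^2+x_1^2-x_2^2)$ and $U=2p_1|p|$. Then $x=U_p$ satisfies $x_1\ge2|p|$ and $|x_2|\le|p|$, so (1) holds on every time interval. The index of $\bar x=0$ nevertheless tends to infinity with $b-a$.

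The proof of Theorem 3.1 uses (1) and (2) for all $p$. Whether the same bound holds when $P$ is only a neighbourhood of the graph of $\bar p$ is not decided here.
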